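\documentclass[11pt]{article}
\usepackage{times,latexsym,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\pend}{\hspace*{\fill}$\Box$}
\newenvironment{pf}[1][Proof]{\par\noindent(#1)\ }{\pend\par\medskip}

\begin{document}

\title{A Note on Hill Climbing and the Number of Values\\
of Ordinally Concave Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ordinally concave function on the subsets of an $n$-element set can be
maximized with ${\rm O}(n^2)$ evaluations. It can also be maximized by hill
climbing with additions, deletions, and exchanges, for which Fujishige,
Kojima, and Yokote bound the number of updates by the number $\nu$ of
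function values. We construct ordinally concave functions on which hill
climbing with uniformly random improving moves, started from the empty set
or from a uniformly random set, makes $2^{\Omega(n)}$ updates with
probability $1-2^{-\Omega(n)}$. For these functions the bound $\nu$ is tight
up to a factor ${\rm O}(n^3)$. We also exhibit path-independent choice
functions all of whose ordinally concave rationalizations take at least
$3^{\lfloor n/6\rfloor}$ values. In contrast, every path-independent choice
function has an ordinally weak-concave rationalization with at most $2n+1$
values.
\end{abstract}

\section{Introduction}\label{sec:intro}

S.~Fujishige, F.~Kojima, and K.~Yokote~\cite{FKY} have studied the
maximization of {\it ordinally concave} set functions and the choice
functions that they induce. Ordinal concavity, also called semi-strict quasi
M${}^\natural$-concavity \cite{FS,MS03,MS24}, retains only the comparisons
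implied by the exchange axiom of M${}^\natural$-concavity. It is used in
market design \cite{HKYY}, and a choice function is path-independent exactly
when an ordinally concave function rationalizes it \cite{YHKY}.

We use the notation of \cite{FKY}. Throughout, $E$ is a set of $n\ge1$
elements, and $X+y$ and $X-x$ stand for $X\cup\{y\}$ and $X\setminus\{x\}$.
The symbol $\emptyset$ also serves as a dummy element outside $E$, with
$X\pm\emptyset=X$. Given $u:2^E\to\mathbb{R}$ and $X,X'\in2^E$, call a pair of
distinct $x\in(X\setminus X')\cup\{\emptyset\}$ and
$x'\in(X'\setminus X)\cup\{\emptyset\}$ {\it admissible} if at least one of the
following holds:
\begin{itemize}
\item[(i)] $u(X)<u(X-x+x')$;
\item[(ii)] $u(X')<u(X'-x'+x)$;
\item[(iii)] $u(X)=u(X-x+x')$ and $u(X')=u(X'-x'+x)$.
\end{itemize}

\begin{definition}[Ordinal Concavity]
The function $u$ is {\rm ordinally concave} if, for all $X,X'\in2^E$, each
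$x\in X\setminus X'$ belongs to an admissible pair $(x,x')$.
\end{definition}

\begin{definition}[Ordinal Weak-Concavity \cite{FKY}]
The function $u$ is {\rm ordinally weak-concave}, or {\rm ordinally
w-concave}, if any two distinct sets $X,X'\in2^E$ have an admissible pair.
\end{definition}

The neighborhood ${\bf N}(X)$ consists of the sets $X-x+y$ with
$x\in X\cup\{\emptyset\}$ and $y\in(E\setminus X)\cup\{\emptyset\}$. Under either
definition, a set that is best in its neighborhood is a global maximizer
\cite[Corollary~2.8]{FKY}. Thus the following procedure of \cite{FKY}
maximizes $u$.
\medskip

\noindent{\sf Algorithm 1}\\
{\bf Step 0}: Take an initial set $X\in2^E$;\\
{\bf Step 1}: As long as some $Z\in{\bf N}(X)$ has $u(Z)>u(X)$, replace $X$ by
such a $Z$;\\
{\bf Step 2}: Return $X$.
\medskip

The number of updates is bounded in \cite{FKY} by the number $\nu$ of distinct
values of $u$. For ordinally concave functions one might expect much more.
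From every set some run has at most $n$ updates \cite[Corollary~2.6]{FKY},
suitable greedy choices of $Z$ give polynomial bounds
(see \cite{HKYY} and \cite[Corollary~2.10]{MS24}), and a greedy algorithm
starting from $\emptyset$ needs only ${\rm O}(n^2)$ evaluations
\cite[Theorem~2.14]{FKY}. We give two exponential lower bounds that limit how
far these results extend.

First, the greedy choice cannot be replaced by a random one. If $Z$ is drawn
uniformly from the improving neighbors, {\sf Algorithm 1} can take
$2^{\Omega(n)}$ updates on an ordinally concave function, even from
$\emptyset$ (Theorem~\ref{th:random}). Since no run has $2^n$ updates, this is
optimal up to the constant in the exponent.

Second, one cannot always make $\nu$ small by passing to another ordinally
concave function with the same choices. For some path-independent choice
function, {\sl every} ordinally concave rationalization admits a run of
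{\sf Algorithm 1} through $3^{\lfloor n/6\rfloor}$ sets
(Theorem~\ref{th:values}). With ordinal w-concavity, $2n+1$ values always
suffice (Theorem~\ref{th:weak}). We know of no earlier superpolynomial lower
bound for either question.

Section~\ref{sec:random} treats random hill climbing, and
Section~\ref{sec:choice}, which is independent of it, treats choice functions.
Section~\ref{sec:disc} compares our bound with the M${}^\natural$-concave case
and with known bounds on hypercubes. Section~\ref{sec:concl} lists some
remaining questions.

\section{Hill Climbing on Ordinally Concave Functions}\label{sec:random}

By {\it random ascent} we mean {\sf Algorithm 1} in which $Z$ is always drawn
uniformly from $\{Z\in{\bf N}(X)\mid u(Z)>u(X)\}$.

\begin{theorem}\label{th:random}
There is a constant $c>0$ such that, for all sufficiently large $n$ and every
integer $T$ with $2\le T\le2^{cn}$, some ordinally concave function
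$u:2^E\to\{0,1,\dots,Tn^3\}$ has the following properties.
\begin{itemize}
\item[{\rm (I)}] Random ascent, started from $\emptyset$ or from a uniformly
random subset of $E$, makes at least $T$ updates with probability at least
$1-2^{-cn}$.
\item[{\rm (II)}] Every maximal sequence of improving additions and deletions,
without exchanges, has at most $2n$ steps and ends at the unique maximizer.
\end{itemize}
Ordinal concavity, {\rm (I)}, and {\rm (II)} persist when the ties of $u$ are
broken in any way. In particular, they hold for an injective function.
\end{theorem}

\subsection{The construction}\label{sec:constr}

We make no attempt to optimize constants. Let $n$ be large and put
\[
 q=n+1,\quad m=\lfloor10^{-6}q\rfloor,\quad \varepsilon=m/q,\quad
 \varphi=\varepsilon^2m,\quad \theta=\varepsilon^4m .
\]
Then $\frac12\cdot10^{-6}\le\varepsilon\le10^{-6}$, and $m$, $\varphi$, and
$\theta$ are all of order $n$. Take disjoint subsets
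$D,J,K_0,K_1,K_2,F_0,F_1,F_2$ of $E$ with
\[
 |D|=32m,\qquad |J|=16m,\qquad |K_i|=|F_i|=m .
\]
Let $S$ be their union, so that $|S|=54m$, and put
\[
 H=E\setminus S,\qquad F=F_0\cup F_1\cup F_2,\qquad P=E\setminus(F\cup J).
\]
Subscripts of $K$, $F$, and of the functions $g$ below are read modulo $3$.

Suppose that $2\le T\le e^{m/10}$. Fix sets $A_0,\dots,A_{T+1}\subseteq D$ with
\begin{equation}\label{eq:code}
 |A_r\setminus(A_t\cup A_{t+1}\cup A_{t+2})|\ge m
 \qquad(t\ge0,\ \ t+3\le r\le T).
\end{equation}
Such sets exist. Indeed, for independent uniformly random subsets of $D$ the
left-hand side is binomial with mean $2m$. By Chernoff's bound each of the at
most $T^2\le e^{m/5}$ inequalities fails with probability at most $e^{-m/4}$.

We say that {\it gate $i$ is open} at $X$ if $|K_i\setminus X|>\theta$, and
{\it closed} otherwise. Define
\[
 g_i(X)=2|X\cap K_i|+
 \begin{cases}
  |X\cap F_i| & \text{if gate $i$ is open at $X$},\\
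  2m-|X\cap F_i| & \text{if gate $i$ is closed at $X$}.
 \end{cases}
\]
Adding an element of $K_i$ raises $g_i$ by at least $2$, also when it closes
the gate. Next define {\it scores}, with values between $0$ and $68m$, by
\[
 s_0(X)=0,\qquad s_t(X)=2|X\cap A_{t+1}|+g_{t+1}(X)\quad(1\le t\le T),
\]
and families $\mathcal{Q}_0=2^E$ and
\begin{align*}
 \mathcal{Q}_1&=\{X\in2^E\mid |X\cap H|+s_1(X)\ge q/3\},\\
 \mathcal{Q}_t&=\{X\in2^E\mid |(A_t\cup K_t)\setminus X|\le\theta\}
 \qquad(2\le t\le T).
\end{align*}
The {\it level} $\tau(X)$ is the largest $t$ with $X\in\mathcal{Q}_t$. Finally,
put
\begin{equation}\label{eq:v}
 v(X)=\Bigl(\tau(X),\ s_{\tau(X)}(X),\ |X\cap H|,\
 2|X\cap D|+2\sum_{i=0}^2g_i(X)-|X\cap J|\Bigr).
\end{equation}
Call $u:2^E\to\mathbb{R}$ {\it compatible} if $u(X)<u(Y)$ whenever $v(X)$ is
lexicographically smaller than $v(Y)$. For the rest of
Section~\ref{sec:random}, $u$ is an arbitrary compatible function.

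The idea is as follows. Call the elements missing from the current set
{\it holes}. At level $t$ the holes of $A_{t+1}\cup K_{t+1}$ are filled quickly,
because every element of the large set $X\cap H$ can be exchanged for them.
Meanwhile gate $t+1$ is open, and elements of $F_{t+1}$ enter by exchanges that
make new holes in $K_{t+2}$ and in the later sets $A_r$. These holes are filled
only slowly, so that no level is skipped. At the same time gate $t$ is closed,
and elements of $F_t$ leave, to be used again two levels later. The set $J$
keeps enough elements outside $X$ for these last exchanges to be frequent.

\begin{remark}{\rm
A level defined by nearly containing one of exponentially many random sets,
together with a large weight on the next set, is the device by which Lengler
and Steger~\cite{LS}, following Doerr et al.~\cite{DJSWZ}, obtain increasing
functions that are hard for evolutionary algorithms with large mutation rates.
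Those algorithms can lose several elements while gaining one. The device alone
does not suffice here. On a strictly increasing function, random ascent never
decreases $|X|$ and increases it with probability at least $1/n$ per update,
so it makes at most $n^2$ updates in expectation. The gates are what allows
holes to be renewed without destroying ordinal concavity.
\pend}
\end{remark}

\subsection{Ordinal concavity of the constructed functions}

\begin{lemma}\label{lem:moves}
Each of the following changes of a set $X$ strictly increases $u$\,{\rm :}
\begin{itemize}
\item[{\rm (a)}] adding an element of $P$, or deleting an element of $J$\,{\rm ;}
\item[{\rm (b)}] if gate $i$ is open, adding an element of $F_i$, or replacing
an element of $F_i$ by an element of $K_i\setminus X$\,{\rm ;}
\item[{\rm (c)}] if gate $i$ is closed, deleting an element of $F_i$, or
replacing it by an element of $E\setminus(X\cup F)$.
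\end{itemize}
\end{lemma}
\begin{pf}
First consider the listed changes that involve no element of $J$. In each of
them $X\cap P$ loses no element, none of $g_0,g_1,g_2$ decreases, and at least
one of $|X\cap H|,|X\cap D|,g_0,g_1,g_2$ increases. Hence no score decreases,
and membership in each $\mathcal{Q}_t$ is preserved. So either $\tau$ increases,
or it is unchanged and the other components of $v$ weakly increase, one of
them strictly.

An element of $J$ affects only the last component of $v$, and by exactly $1$.
This settles (a). It also settles (c), since the deletion from $F_i$ raises the
last component by $2$.
\end{pf}

\begin{lemma}\label{lem:concave}
The function $u$ is ordinally concave and has property {\rm (II)}.
\end{lemma}
\begin{pf}
Let $x\in X\setminus X'$. By Lemma~\ref{lem:moves}, (ii) holds with
$x'=\emptyset$ if $x\in P$, or if $x\in F_i$ and gate $i$ is open at $X'$.
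Likewise, (i) holds with $x'=\emptyset$ if $x\in J$, or if $x\in F_i$ and gate
$i$ is closed at $X$. In the remaining case $x\in F_i$ and
$|K_i\setminus X'|\le\theta<|K_i\setminus X|$. Then there is
$x'\in K_i\cap(X'\setminus X)$, and (i) holds by Lemma~\ref{lem:moves}(b).

Lemma~\ref{lem:moves} decides every comparison between two sets that differ in
one element. Along improving additions and deletions, elements of $P$ only
enter and elements of $J$ only leave. In particular, a closed gate stays
closed, so each element of $F$ enters at most once and leaves at most once.
Thus there are at most $2n$ steps. A set with no improving addition or deletion
contains $P$, has all gates closed, and therefore equals $P$. Hence $P$ is the
unique maximizer, and every maximal sequence ends there.
\end{pf}

\subsection{Random proposals}

We realize random ascent as follows. At each time $1,2,\dots$ an independent
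{\it proposal} $(x,y)$ is drawn uniformly from the $q^2$ pairs in
$(E\cup\{\emptyset\})^2$. It is {\it accepted}, and $X$ becomes $X-x+y$, if
$x\in X\cup\{\emptyset\}$, $y\in(E\setminus X)\cup\{\emptyset\}$, and
$u(X-x+y)>u(X)$. Each improving neighbor arises from exactly one proposal, so
the accepted proposals form a run of random ascent. For $B\subseteq E$ we write
$h(B)=|B\setminus X|$, where $X$ is the current set.

Below, {\it w.h.p.} means with probability at least $1-e^{-\gamma n}$ for all
large $n$. Here $\gamma>0$ is an absolute constant, which we decrease finitely
many times. Put
\[
 L_0=\lfloor q/4\rfloor,\qquad L=800q .
\]
We need three standard estimates, which are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:tools}
Let $Z_0,Z_1,\dots$ be an integer process adapted to the proposals, with
increments in $\{-1,0,1\}$. Let $p^+$ and $p^-$ be the conditional probabilities
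that the next increment is $+1$ and $-1$, respectively.
\begin{itemize}
\item[{\rm (a)}] Suppose that $Z_0\le0$ and that $p^+\le p^-/2$ whenever $Z>0$.
Then, for $b>0$, the probability that $Z\ge b$ at some time up to $M$ is at
most $(M+1)2^{-b}$.
\item[{\rm (b)}] Let $\theta\le b\le m$, let $Z_0\ge0$, and let $\rho$ be a
stopping time. Suppose that before $\rho$ we have $p^+\ge12b/q$ and
$p^-\le b/q$ whenever $Z<b$. Then w.h.p.\ either $\rho\le L_0$, or $Z\ge b$ at
some time up to $L_0$.
\item[{\rm (c)}] Let $B\subseteq E$ with $|B|\ge\theta$ be determined at a
stopping time, and let $W\subseteq E\cup\{\emptyset\}$ and $M$ be fixed with
$M|W|\le q^2/4$. Then w.h.p.\ fewer than $|B|/2$ of the next $M$ proposals lie
in $W\times B$.
\end{itemize}
\end{lemma}

When $Z=h(B)$, the condition on $p^-$ in (b) is automatic, because a proposal
$(x,y)$ can lower $h(B)$ only if $y\in B\setminus X$.

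Call $X$ {\it fresh} if $X\in\mathcal{Q}_1$, $h(E)\ge5m$, and each of the sets
\begin{equation}\label{eq:fresh}
 K_i,\ F_i\quad(i=0,1,2),\qquad A_r\setminus A_2\quad(3\le r\le T)
\end{equation}
has at least $m/4$ holes. All these sets have at least $m$ elements, by
(\ref{eq:code}) with $t=0$. A fresh set has all gates open, so its level is $1$.

\begin{lemma}\label{lem:start}
A uniformly random subset of $E$ is fresh with probability at least
$1-Te^{-\gamma n}$. Random ascent from $\emptyset$ reaches a fresh set w.h.p.
\end{lemma}
\begin{pf}
The first statement follows from Chernoff's bound applied to $H$, to $E$, and
to each set in (\ref{eq:fresh}).

The empty set has level $0$. At level $0$ we have $|X\cap H|<q/3$ and hence
$h(H)\ge q/2$. So each proposal adds an element of $H$ with probability at
least $1/(2q)$. Since $s_0=0$, no update within level $0$ decreases
$|X\cap H|$. By Chernoff's bound, level $0$ is left within $q^2$ proposals
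w.h.p.

At level $0$ a proposal in $H\times S$ is accepted only if it raises the level.
Let $Z$ be $|X\cap S|$, except that we ignore the increase caused by such a
proposal and keep $Z$ constant after level $0$ has been left. Then $Z$ increases
only by proposals in $\{\emptyset\}\times S$, so $p^+\le54m/q^2$. At level $0$
every proposal in $(X\cap S)\times(H\setminus X)$ is accepted, so $Z>0$ implies
$p^-\ge1/(2q)\ge2p^+$. By Lemma~\ref{lem:tools}(a), w.h.p.\ $Z<m/4$ up to time
$q^2$. The first set $X$ of positive level then has $|X\cap S|\le m/2$. It lies
in no $\mathcal{Q}_t$ with $t\ge2$, so it lies in $\mathcal{Q}_1$ and is fresh.
\end{pf}

Call $X$ {\it regular} if $|X\cap H|\ge q/4$ and $h(E)\ge4m$.

\begin{lemma}\label{lem:regular}
Start from a fresh set. With probability at least $1-2(M+1)2^{-m}$, the current
set is regular at all times up to $M$.
\end{lemma}
\begin{pf}
Exchanges do not alter $|X|$, so only additions and deletions matter. We apply
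Lemma~\ref{lem:tools}(a) twice with $b=m$.

Let $Z=5m-h(E)$, so that $Z_0\le0$. If $Z>0$, fewer than $5m$ additions are
possible, while at least $11m$ deletions from $J$ are improving.

Next let $Z=\lfloor3q/10\rfloor-|X|$. A fresh set has $|X|\ge q/3-68m$, so
$Z_0\le0$. If $Z>0$, at least $|H|-3q/10\ge38m$ additions are improving, while
at most $|F\cup J|=19m$ deletions are.

If both processes stay below $m$, then $h(E)>4m$ and
$|X\cap H|\ge\lfloor3q/10\rfloor-55m\ge q/4$.
\end{pf}

\subsection{Passing through one level}

For $1\le t\le T$, call $X$ {\it $t$-ready} if $\tau(X)=t$ and the following
hold:
\begin{itemize}
\item[{\bf (R1)}] $h(K_{t+1})\ge4\theta$, and
$h(A_r\setminus A_{t+1})\ge4\theta$ for $t+2\le r\le T$.
\item[{\bf (R2)}] $h(F_{t+1})\ge\varphi/4$ and $h(F_{t+2})\ge\varphi/2$. If
$t=1$, then also $h(F_1)\ge\varphi$.
\end{itemize}
Every fresh set is $1$-ready.

\begin{lemma}\label{lem:level}
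Let $1\le t<T$ and start at time $0$ from a $t$-ready set. Let $\sigma$ be the
first time at which the current set is not regular or has level greater than
$t$. With probability at least $1-Te^{-\gamma n}$ we have $\sigma\le L$, and the
set at time $\sigma$ is either not regular or $(t+1)$-ready.
\end{lemma}
\begin{pf}
Put
\[
 U=A_{t+1}\cup K_{t+1},\qquad G=S\setminus(U\cup F_{t+1}),\qquad
 W=S\cup\{\emptyset\}.
\]
At level $t$, a change that raises $s_t$ and preserves membership in
$\mathcal{Q}_t$ is improving. We specify ${\rm O}(T)$ events, each of which holds
w.h.p., and derive the conclusion on their intersection.
\smallskip

\noindent{\bf Step 1}: {\sl We have $\sigma\le L$.}
Deleting an element of $U$ lowers $s_t$ by at least $2$, and adding an element
outside $U$ raises it by at most $1$. Hence $h(U)$ does not increase within
level $t$. Every proposal in $(X\cap H)\times(U\setminus X)$ is accepted. Indeed,
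it raises $s_t$ by at least $2$ and preserves membership in $\mathcal{Q}_t$, also
for $t=1$.

Suppose that $h(U)\le z$ at some time, where $\theta<z\le33m$. Before $\sigma$,
and as long as $h(U)>z/2$, each proposal lowers $h(U)$ with conditional
probability at least $(q/4)(z/2)/q^2=z/(8q)$. By Chernoff's bound, w.h.p.\
within $8q$ further proposals either $h(U)\le z/2$ or $\sigma$ is reached.
Initially $h(U)\le33m$, and $33m/\theta=33\varepsilon^{-4}<2^{100}$. Moreover,
$h(U)\le\theta$ means $X\in\mathcal{Q}_{t+1}$. So at most $100$ such halvings
give $\sigma\le L$.
\smallskip

\noindent{\bf Step 2}: {\sl No level is skipped, and holes in $G$ survive.}
Call an update from level $t$ to a level at least $t+2$ a {\it jump}. An
exchange in $H\times G$ leaves $s_t$ and $h(U)$ unchanged and lowers
$|X\cap H|$. So at level $t$ it is accepted only if it is a jump. Up to time
$\sigma$, therefore, holes in $G$ are filled only by proposals in $W\times G$,
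except possibly for one hole filled by a jump at time $\sigma$.

We have $L|W|\le800q\cdot55m\le q^2/4$. For each $r$ with $t+2\le r\le T$, apply
Lemma~\ref{lem:tools}(c) with $M=L$ to the initial holes of
$A_r\setminus A_{t+1}\subseteq G$. By {\bf (R1)} we get
$h(A_r)>2\theta-1>\theta$ up to and including time $\sigma$. Thus no jump
occurs up to time $\sigma$. Each further application of
Lemma~\ref{lem:tools}(c) now gives the following for one set $B\subseteq G$.
\begin{itemize}
\item[$(*)$] If $B$ has at least $b\ge\theta$ holes at a specified stopping time
not later than $\sigma$, then it has more than $b/2$ holes at time $\sigma$.
\end{itemize}

\noindent{\bf Step 3}: {\sl Gate $t+1$ stays open for $L_0$ proposals.}
Apply Lemma~\ref{lem:tools}(c), with $M=L_0$ and with $E\cup\{\emptyset\}$ in
place of $W$, to the initial holes of $K_{t+1}$ and to those of $F_{t+1}$. At
all times up to $L_0$ we get
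\begin{equation}\label{eq:window}
 h(K_{t+1})>2\theta,\qquad h(F_{t+1})>\varphi/8 .
\end{equation}
Let $\rho$ be the minimum of $\sigma$ and the first time at which
(\ref{eq:window}) fails. We use this stopping time in
Lemma~\ref{lem:tools}(b) below.

For outcomes in which the set at time $\sigma$ is not regular, nothing remains
to be shown. For the other outcomes in our events, that set has level $t+1$ by
Step~2. Its gate $t+1$ is closed, and hence
\begin{equation}\label{eq:rho}
 \sigma\ge\rho>L_0 .
\end{equation}
It remains to verify {\bf (R1)} and {\bf (R2)} for $t+1$ at time $\sigma$ for
these outcomes.
\smallskip

\noindent{\bf Step 4}: {\sl Condition {\bf (R1)}.}
Let $B$ be $K_{t+2}$ or one of the sets
$A_r\setminus(A_t\cup A_{t+1}\cup A_{t+2})$ with $t+3\le r\le T$. Then
$B\subseteq G$, $B$ is disjoint from $A_t\cup K_t$, and $|B|\ge m$ by
(\ref{eq:code}). Before $\rho$ gate $t+1$ is open. So every proposal in
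$(X\cap B)\times(F_{t+1}\setminus X)$ raises $s_t$ by $1$, preserves membership
in $\mathcal{Q}_t$, and is accepted. For $Z=h(B)$, as long as $Z<8\theta$ we thus
have
\[
 p^+\ \ge\ \frac{(m/2)(\varphi/8)}{q^2}\ =\ \frac{\varepsilon^4}{16}
 \ \ge\ 96\varepsilon^5\ =\ \frac{12\cdot8\theta}{q}.
\]
By Lemma~\ref{lem:tools}(b) and (\ref{eq:rho}), $h(B)\ge8\theta$ at some time
before $\sigma$. Applying $(*)$ at the first such time gives $h(B)>4\theta$ at
time $\sigma$. This is {\bf (R1)} for $t+1$.
\smallskip

\noindent{\bf Step 5}: {\sl Condition {\bf (R2)}.}
By $(*)$ at time $0$ we have $h(F_{t+2})>\varphi/4$ at time $\sigma$. Since
$F_{t+3}=F_t\subseteq G$, it suffices by $(*)$ to show that $h(F_t)\ge\varphi$ at
some time before $\sigma$. For $t=1$ this holds at time $0$.

For $t\ge2$, gate $t$ is closed throughout level $t$. By
Lemma~\ref{lem:moves}(c), every proposal in
$(X\cap F_t)\times(E\setminus(X\cup F))$ is accepted. Before $\sigma$ the second
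factor has at least $4m-3m=m$ elements, by regularity. For $Z=h(F_t)$, as long
as $Z<\varphi$ we thus have
\[
 p^+\ \ge\ \frac{(m/2)\,m}{q^2}\ =\ \frac{\varepsilon^2}{2}
 \ \ge\ 12\varepsilon^3\ =\ \frac{12\varphi}{q}.
\]
Lemma~\ref{lem:tools}(b) and (\ref{eq:rho}) give the required time.

A union bound over the ${\rm O}(T)$ events proves the lemma.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:random}]
Apply Lemma~\ref{lem:start}. From the fresh set that it provides, apply
Lemma~\ref{lem:regular} with $M=TL$, and apply Lemma~\ref{lem:level}
successively for $t=1,\dots,T-1$, using the strong Markov property. The run
visits a $t$-ready set for every $t=1,\dots,T$, except with probability at most
\[
 T^2e^{-\gamma n}+2(TL+1)2^{-m}.
\]
For a sufficiently small constant $c>0$ and $T\le2^{cn}$, this is at most
$2^{-cn}$, and the assumption $T\le e^{m/10}$ holds. Between a $t$-ready set and
a $(t+1)$-ready set, $h(K_{t+1})$ falls by at least $3\theta\ge2$. So there are at
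least $2(T-1)\ge T$ updates. Together with Lemma~\ref{lem:concave}, this proves
ordinal concavity, (I), and (II) for every compatible $u$.

The map $v$ takes at most $(T+1)(68m+1)(n+1)(104m+1)\le Tn^3$ values. Let $u(X)$
be the lexicographic rank of $v(X)$ among them. This $u$ is compatible, and so
is every function obtained from it by breaking ties.
\end{pf}

\section{Choice Functions and the Number of Values}\label{sec:choice}

A {\it choice function} is a map $C:2^E\to2^E$ with $C(X)\subseteq X$ for all
$X$. We say that $u$ {\it rationalizes} $C$ if, for every $X$, the set $C(X)$ is
the unique maximizer of $u$ among the subsets of $X$. In the terms of
\cite{FKY}, $u$ satisfies {\bf (UM)} and $C$ is associated with $u$.

A choice function is {\it path-independent} if $C(X\cup Y)=C(C(X)\cup Y)$ for
all $X,Y\in2^E$. By a theorem of Aizerman and Malishevski~\cite{AM}, this is
equivalent to the following two conditions together:
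\begin{itemize}
\item[{\bf (S)}] If $X'\subseteq X$, then $C(X)\cap X'\subseteq C(X')$.
\item[{\bf (C)}] If $C(X)\subseteq X'\subseteq X$, then $C(X')=C(X)$.
\end{itemize}
Yokote et al.~\cite{YHKY} proved that every path-independent choice function
is rationalized by an ordinally concave function. We ask how many values such
a function must take.

\subsection{Ordinally weak-concave rationalizations}

\begin{theorem}\label{th:weak}
Every path-independent choice function $C$ is rationalized by an ordinally
w-concave function $w:2^E\to\{0,1,\dots,2n\}$.
\end{theorem}
\begin{pf}
We use the closure operator of $C$ (see Koshevoy~\cite{Koshevoy}),
\[
 {\rm cl}(X)=\{e\in E\mid C(X\cup\{e\})=C(X)\}\supseteq X .
\]
This set is the enclosure of $C(X)$ in the sense of \cite{FKY}. By
path-independence, it depends only on $C(X)$. If $X\subseteq Y$ and
$e\in{\rm cl}(X)$, then
\[
 C(Y\cup\{e\})=C(C(X\cup\{e\})\cup Y)=C(C(X)\cup Y)=C(Y),
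\]
so ${\rm cl}$ is monotone. Adding elements one at a time, we also obtain
\begin{equation}\label{eq:cl}
 Y\subseteq{\rm cl}(X)\quad\Longrightarrow\quad C(X\cup Y)=C(X).
\end{equation}
Define $w(X)=2|{\rm cl}(X)|-|X|$. By monotonicity and by {\bf (C)},
respectively,
\begin{equation}\label{eq:w}
\begin{aligned}
 w(X+y)&>w(X)&&(y\notin{\rm cl}(X)),\\
 w(X-x)&>w(X)&&(x\in X\setminus C(X)).
\end{aligned}
\end{equation}
If $Z$ maximizes $w$ among the subsets of $X$, then (\ref{eq:w}) gives
$X\subseteq{\rm cl}(Z)$ and $Z=C(Z)$. Hence $Z=C(X)$ by (\ref{eq:cl}), and $w$
rationalizes $C$.

Now let $X\ne X'$. If $X'\not\subseteq{\rm cl}(X)$ or
$X\not\subseteq{\rm cl}(X')$, the first inequality of (\ref{eq:w}) gives an
admissible pair. Otherwise $C(X)=C(X\cup X')=C(X')\subseteq X\cap X'$ by
(\ref{eq:cl}). Then the second inequality, applied to an element of the
symmetric difference of $X$ and $X'$, gives an admissible pair.
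\end{pf}

\subsection{Ordinally concave rationalizations}

\begin{theorem}\label{th:values}
Let $d=\lfloor n/6\rfloor\ge1$. There is a path-independent choice function $C$
on $2^E$ such that, for every ordinally concave function $u$ rationalizing $C$,
there are sets $X_1,\dots,X_{3^d}$ with
\[
 X_{i+1}\in{\bf N}(X_i),\qquad u(X_i)<u(X_{i+1})\qquad(1\le i<3^d).
\]
\end{theorem}

To define $C$, take disjoint {\it blocks} $B_1,\dots,B_d\subseteq E$ of six
elements each. Order each block linearly, and give its elements the {\it labels}
$0,0,1,1,2,2$ in increasing order. For $X\in2^E$, let $j=j(X)$ be the least
index with $|X\cap B_j|\ge2$, and put $j(X)=d+1$ if there is none. The set
$C(X)$ consists of the elements of $X$ in $B_1\cup\dots\cup B_{j-1}$ together
with, if $j\le d$, the following elements of $X\cap B_j$:
\begin{itemize}
\item all of them, if $X$ misses one of $B_1,\dots,B_{j-1}$;
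\item otherwise, the two largest if the labels of the elements of $X$ in
$B_1\cup\dots\cup B_{j-1}$ have an even sum, and the two smallest if the sum is
odd.
\end{itemize}

\begin{lemma}\label{lem:pi}
The choice function $C$ is path-independent.
\end{lemma}
\begin{pf}
Let $X'\subseteq X$ and $j=j(X)$. Then $j(X')\ge j$.

For {\bf (S)}, let $x\in C(X)\cap X'$. If $x$ lies in a block of index less than
$j(X')$, then $x\in C(X')$. Otherwise $x\in B_j$ and $j(X')=j$. If $X'$ misses an
earlier block, then again $x\in C(X')$. If it does not, then $X$ and $X'$ agree
on the earlier blocks, so the same end of $B_j$ is preferred for both. Being
among the two preferred elements of $X\cap B_j$, the element $x$ is among those
of $X'\cap B_j$.

For {\bf (C)}, suppose also that $C(X)\subseteq X'$. Then $X$ and $X'$ agree on
$B_1,\dots,B_{j-1}$. If $j\le d$, then $X'$ contains the elements chosen from
$X\cap B_j$, of which there are at least two. So $j(X')=j$, and the same
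elements are chosen.
\end{pf}

A {\it transversal} is a set $\{x_1,\dots,x_d\}$ with $x_j\in B_j$ for all $j$.
Its {\it word} is the sequence $a\in\{0,1,2\}^d$ of the labels of
$x_1,\dots,x_d$. A {\it legal step} on a word changes a single digit $a_j$ into
\[
 a_j'=a_j+(-1)^{a_1+\dots+a_{j-1}},
\]
provided that $a_j'\in\{0,1,2\}$.

\begin{lemma}\label{lem:forced}
Let $u$ be an ordinally concave function rationalizing $C$. Let $X$ be a
transversal with word $a$, and let $a'$ arise from $a$ by a legal step. Then
some transversal $Z\in{\bf N}(X)$ with word $a'$ satisfies $u(Z)>u(X)$.
\end{lemma}
\begin{pf}
Let $X=\{x_1,\dots,x_d\}$, let $j$ be the position that changes, and let $y,y'$
be the two elements of $B_j$ with label $a_j'$. Put $x=x_j$ and
$X'=\{x_1,\dots,x_{j-1},y,y'\}$. The definition of $C$ gives
\[
 C(X)=X,\qquad C(X'+x)=X'.
\]
By ordinal concavity there is an admissible pair $(x,x')$ with
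$x'\in\{y,y',\emptyset\}$. The set $X'-x'+x$ is a subset of $X'+x$ different
from $X'$, so its value is less than $u(X')$. Thus (ii) and (iii) fail, and
$u(X)<u(X-x+x')$. Since $C(X)=X$, we cannot have $x'=\emptyset$. Take
$Z=X-x+x'$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:values}]
The reflected ternary Gray code lists all $3^d$ words so that each arises from
its predecessor by a legal step. Indeed, for $d=1$ take $0,1,2$. Given the list
for $d-1$, replace each word $a$ by $a0,a1,a2$ if its digit sum is even, and by
$a2,a1,a0$ if it is odd. The steps within each triple are legal. Consecutive
words of the old list have digit sums of opposite parity, so the last digit does
not change between triples, and these steps remain legal.

Start with a transversal whose word is first in the list, and apply
Lemma~\ref{lem:forced} repeatedly. Together with Lemma~\ref{lem:pi}, this proves
the theorem.
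\end{pf}

\begin{corollary}\label{cor:gap}
For a path-independent choice function $C$, let $\nu(C)$ and $\nu_w(C)$ be the
least numbers of values of an ordinally concave and of an ordinally w-concave
rationalization, respectively. With maxima over all such $C$ on $2^E$,
\[
 n+1\le\max_C\nu_w(C)\le2n+1,\qquad
 3^{\lfloor n/6\rfloor}\le\max_C\nu(C)\le2^n .
\]
\end{corollary}
\begin{pf}
Every rationalization of $C(X)=X$ is strictly increasing and so takes at least
$n+1$ values. The bound $2^n$ follows from the existence result of \cite{YHKY}.
The other bounds follow from Theorems~\ref{th:weak} and~\ref{th:values}.
\end{pf}

\section{Discussions}\label{sec:disc}

\subsection{Ordinal concavity vs.\ M${}^\natural$-concavity}

A function $u$ is {\it M${}^\natural$-concave} \cite{Murota} if for all
$X,X'\in2^E$ and $x\in X\setminus X'$ there is
$x'\in(X'\setminus X)\cup\{\emptyset\}$ with
\begin{equation}\label{eq:M}
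 u(X)+u(X')\le u(X-x+x')+u(X'-x'+x).
\end{equation}
For comparison we record a standard consequence of this inequality.

\begin{proposition}\label{prop:M}
If $u:2^E\to\{0,1,\dots,R\}$ is M${}^\natural$-concave and $R\ge1$, then random
ascent from any set makes at most $(n+1)^3(\ln R+2)$ updates in expectation.
\end{proposition}
\begin{pf}
Let $\delta=\max\{u(Z)-u(X)\mid Z\in{\bf N}(X)\}$, and let $X'\ne X$. By
(\ref{eq:M}), with the two sets interchanged if $X\subset X'$, some set closer
to $X$ than $X'$ in Hamming distance has value at least $u(X')-\delta$.
Iterating from a maximizer gives $\max u-u(X)\le n\delta$. A best neighbor is
drawn with probability at least $q^{-2}$, where $q=n+1$. Hence the expected gap
$\max u-u(X)$ after $i$ updates is at most $R(1-q^{-3})^i$. As the gap is an
integer, this also bounds the probability of more than $i$ updates. Finally,
$\sum_{i\ge0}\min\{1,R(1-q^{-3})^i\}\le q^3(\ln R+2)$.
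\end{pf}

Thus the dependence on the range $R$ is at most logarithmic under
M${}^\natural$-concavity. By Theorem~\ref{th:random}, under ordinal concavity
random ascent can need $\lfloor R/n^3\rfloor$ updates, for large $n$ and
$2n^3\le R\le2^{cn}$.

\subsection{Random ascent on hypercubes}

When only additions and deletions are allowed, random ascent is the
{\sc Random-Edge} rule on the hypercube. For acyclic unique sink orientations,
Matou\v{s}ek and Szab\'o~\cite{MSz} proved a lower bound of $2^{\Omega(n^{1/3})}$
for this rule, and Hansen and Zwick~\cite{HZ} raised it to
$2^{\Omega(\sqrt{n\log n})}$. That class is hard for all algorithms:
Balig\'acs, Disser, and Mosis~\cite{BDM} have shown that finding the sink takes
$n^{\Omega(\log n)}$ vertex queries.

Theorem~\ref{th:random} concerns a different neighborhood and a class that has
a quadratic greedy algorithm. By (II), our functions are trivial for
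{\sc Random-Edge} on the hypercube, and the delay is caused entirely by
exchanges. Yet exchanges cannot be dropped from {\sf Algorithm 1} in general.
The M${}^\natural$-concave function with values $0,1,2,0$ on
$\emptyset,\{a\},\{b\},\{a,b\}$ has no improving addition or deletion at $\{a\}$.

The opposite ranking of greedy and random moves also occurs. Kaznatcheev and
Vazquez Alferez~\cite{KV} describe a class of functions on the hypercube for
which random ascent is polynomial and steepest ascent can be exponential.

\section{Concluding Remarks}\label{sec:concl}

We have established the following.
\begin{enumerate}
\item The worst-case expected number of updates of random ascent on ordinally
concave functions is $2^{\Theta(n)}$, even for injective functions and the
initial set $\emptyset$.
\item The bound $\nu$ for {\sf Algorithm 1} is attained up to a factor
${\rm O}(n^3)$ by random ascent, on ordinally concave functions with
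exponentially many values.
\item In the worst case, rationalizing a path-independent choice function
takes $2^{\Theta(n)}$ values under ordinal concavity and $\Theta(n)$ values under
ordinal w-concavity.
\end{enumerate}
The choice functions of both constructions violate the law of aggregate demand,
which requires $|C(X)|$ to be nondecreasing in $X$. We leave open whether the
two lower bounds survive under this law. It would also be interesting to
determine the base of the exponential in Corollary~\ref{cor:gap}, which lies
between $3^{1/6}$ and $2$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:tools}}\label{app}

(a) Stop the process when first $Z\ge b$. If $Z>0$, the conditional expected
increment of $2^Z$ is $2^Z(p^+-p^-/2)\le0$. If $Z\le0$, the increment is at most
$1$. So the stopped process satisfies $\mathbb{E}[2^{Z_M}]\le M+1$, and Markov's
inequality applies.
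\smallskip

\noindent(b) Modify the process so that all increments are $+1$ once $\rho$ has
been reached or $Z\ge b$ has occurred. Each increment then has conditional mean
at least $11b/q$, and these means sum to at least $11bL_0/q\ge2b$ over the first
$L_0$ steps. If the conclusion fails, then $Z_{L_0}-Z_0<b$, so the martingale
formed by the centered increments is below $-b$ at time $L_0$. Its differences
are at most $2$ in absolute value. By the Azuma--Hoeffding inequality this has
probability at most $\exp(-b^2/(8L_0))\le\exp(-\theta^2/(2q))$.
\smallskip

\noindent(c) Given the past, the number of such proposals is binomial with mean
$M|W||B|/q^2\le|B|/4$. By Chernoff's bound it is at least $|B|/2$ with
probability at most $e^{-|B|/12}\le e^{-\theta/12}$. \pend

\end{document}
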